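\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dHe}{d_{\mathrm{He}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\title{A Cameron--Martin theorem for sampled \\ linear fractional stable motions, \\ with application to a fourth regime of memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the causal and symmetric linear fractional stable motion (LFSM), of stability parameter $\alpha\in(0,2)$ and Hurst exponent $H\in(0,1)$, observed at integer times. Forecasting experiments by Garcin, Sawaya, and Valade have suggested that this process has a fourth regime of serial dependence. We prove that such a regime exists, in a sense which involves no particular predictor, and we find its frontier: one increment is almost surely a function of all the others if and only if $H\leq 1/\alpha-1/2$. In this range, altering a single past increment, however old, makes the predictive law of the whole future singular to the original one. Outside this range, the alteration is gradually forgotten. The recovery of an increment is never linear, and we determine the optimal exponent of its rate of convergence. These results come with a Cameron--Martin theorem: every deterministic shift of the sampled LFSM has a law which is either equivalent or singular to the original one, and the admissible shifts are those of an explicit Gaussian sequence. The main tool is a decomposition of linear statistics into local nonlinear terms, which absorb the heavy tails, and a remainder of finite variance.
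\end{abstract}

\section{Introduction}

The prediction theory of the fractional Brownian motion (fBm) rests on its covariance~\cite{MvN,GN}. More generally, the spectral density $f$ of a stationary Gaussian sequence tells exactly what one part of the sequence reveals about another. By Kolmogorov's interpolation theorem, one term is determined by the others if and only if $1/f$ is not integrable~\cite{Kol}. By the Cameron--Martin theorem, a deterministic shift $h$ can be detected with certainty if and only if it lies outside a Hilbert space defined by $f$~\cite{Bog}. For the increments of an fBm, $1/f$ is always integrable. No increment can be recovered from the others, and an error on one of them is eventually forgotten.

The linear fractional stable motion (LFSM) combines the serial dependence of the fBm, or Joseph effect, with the heavy tails of an $\alpha$-stable noise, or Noah effect~\cite{SamTaq}. It has no covariance, and its dependence is usually classified in three regimes by the sign of the memory $\delta=H-1/\alpha$. Garcin, Sawaya, and Valade recently built a forecast of the LFSM from discrete-time observations, by matching its codifference with that of a triangular combination of independent variables~\cite{GSV}. Their simulated hit ratios led them to propose a fourth regime, for $\delta<0$ and small $\alpha$, in which some past increments are not forgotten. They give no frontier for this regime. Since the codifference does not determine the law, their experiment also leaves open whether the LFSM itself changes its nature.

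Three lines of work are related to this question. First, one can minimize the scale parameter of the error among linear predictors~\cite{CB,KSS}. We will see that linear interpolation does not detect the phenomenon studied here. Second, the admissible shifts of stable laws are known in several cases. For independent and identically distributed stable variables, they are the square-summable sequences~\cite{Shepp,Zinn}. The closest result to ours is that of Marques and Cambanis, who treat stable processes whose noise can be recovered linearly from the observations, and find in particular the Gaussian answer for ARMA sequences~\cite{MC}. This route is not available for a sampled LFSM, where one number is observed in each unit of time while the noise has infinitely many jumps. Third, the theory of rigidity asks when the mass of a bounded region is determined by the outside~\cite{GP}. Its general criteria concern linear statistics of finite variance~\cite{BDQ,LR}. Lachi\`eze-Rey notes that the examples known to him of rigidity without linear rigidity, such as those of~\cite{PS}, all derive from a network construction~\cite[Section 2.3]{LR}.

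In this article, we extend the theorems of Kolmogorov and of Cameron and Martin to the causal and symmetric LFSM sampled on $\Z$, for all $\alpha\in(0,2)$ and $H\in(0,1)$, the case $\delta=0$ being classical. The admissible shifts depend only on $\delta$. When $\delta>-1/2$, they are those of a sampled fBm of Hurst exponent $\delta+1/2$. When $\delta\leq-1/2$, no such fBm exists and a new regime appears. The sum of any finite set of increments is then a function of the remaining increments, and nothing else about this set is determined. In the same regime, the predictive law of the whole future never forgets an error on a single past increment. We also give the optimal exponent for the recovery of an increment from finitely many neighbours. The proofs rely on an exact decomposition which separates the Noah effect from a remainder having a Gaussian order of variance.

Two contemporary works also exploit the nonlinear information carried by jumps. Bobbia and Stoev optimize homogeneous predictors of extreme events from finitely many covariates~\cite{BS}. Zhao shows that a fractional L\'evy process of finite variance, observed continuously on an interval, reveals the history of its jumps~\cite[Section 20.8]{Zhao}. In our setting, the observations are discrete and the increment to be recovered need not be large.

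Section~\ref{sec:model} defines the model and its Gaussian counterpart. Section~\ref{sec:shifts} gives the decomposition and the Cameron--Martin theorem. Section~\ref{sec:regime} is devoted to the fourth regime, and Section~\ref{sec:conclusion} lists some remaining questions. All the proofs are in the appendices.

\section{Model description: the sampled LFSM}\label{sec:model}

We first set the notation for the process and its linear statistics. We then define the Gaussian sequence to which it will be compared.

\subsection{The LFSM and its linear statistics}

Let $\alpha\in(0,2)$, $H\in(0,1)$, and $\delta=H-1/\alpha$, so that $\delta<1/2$ and $\alpha\delta>-1$. Let $L$ be a symmetric $\alpha$-stable ($S\alpha S$) L\'evy motion on $\R$. The integral $\int\phi\,dL$ is $S\alpha S$, with scale parameter given by $\Vert\int\phi\,dL\Vert_\alpha^\alpha=\int|\phi|^\alpha$. We write $t_+^\delta=t^\delta$ for $t>0$ and $t_+^\delta=0$ otherwise. The LFSM~\cite[Section 7.4]{SamTaq} is
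$$X_t=\int_\R\left[(t-s)_+^\delta-(-s)_+^\delta\right]dL(s).$$
With $\nabla y_k=y_k-y_{k-1}$, we study the stationary sequence of increments
$$Y_k=\nabla X_k=\int_\R g(k-s)\,dL(s),\qquad g(t)=t_+^\delta-(t-1)_+^\delta,\qquad k\in\Z.$$
By selfsimilarity, the choice of a unit time step is not restrictive. The parameters are known.

When $\delta=0$, the $Y_k$ are independent, none is determined by the others, and the shifts are described by Shepp's theorem~\cite{Shepp}. \emph{In all the statements below, we assume $\alpha\in(0,2)$, $H\in(0,1)$, and $\delta\neq0$.} The positive constants $c$ and $C$ depend only on $(\alpha,H)$ and on auxiliary parameters fixed in the proofs.

We call filter a real sequence $\psi$ with finite support. We write $\langle\psi,y\rangle=\sum_k\psi_ky_k$ and $\widehat\psi(\lambda)=\sum_k\psi_ke^{ik\lambda}$. Then $\langle\psi,Y\rangle=\int\Psi\,dL$, where
\begin{equation}\label{eq:Psi}
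\Psi(s)=\sum_k\psi_k\,g(k-s)=\sum_kw_k(k-s)_+^\delta,\qquad w_k=\psi_k-\psi_{k+1}.
\end{equation}
The norm of $\ell^2(\Z)$ is $|\cdot|_2$, and $e_k$ is the sequence equal to 1 at $k$ and to 0 elsewhere.

\subsection{The Gaussian counterpart}

For $0<|\lambda|\leq\pi$, we set
\begin{equation}\label{eq:f}
f_\delta(\lambda)=\left\{\begin{array}{ll}
|\lambda|^{-2\delta} & \text{if }\delta>-1,\\
\lambda^2\ln^2(2\pi/|\lambda|) & \text{if }\delta=-1,\\
\lambda^2 & \text{if }\delta<-1.
\end{array}\right.
\end{equation}
For a filter $\psi$ and an arbitrary $h\in\R^\Z$, we define
$$\sigma(\psi)^2=\frac1{2\pi}\int_{-\pi}^\pi|\widehat\psi|^2f_\delta,\qquad \cN(h)=\sup\{\langle\psi,h\rangle:\ \sigma(\psi)\leq1\}\in[0,\infty].$$
These are the variance of a linear statistic and the Cameron--Martin norm for a Gaussian sequence of spectral density $f_\delta$. By the Riesz theorem, $\cN(h)$ is finite exactly when $h$ is the sequence of Fourier coefficients of a function $\widehat h$ such that $|\widehat h|^2/f_\delta$ is integrable, and then
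\begin{equation}\label{eq:dual}
\cN(h)^2=\frac1{2\pi}\int_{-\pi}^\pi\frac{|\widehat h|^2}{f_\delta}.
\end{equation}
In particular, if $h$ has a finite support,
\begin{equation}\label{eq:finite}
\cN(h)<\infty\quad\Longleftrightarrow\quad\delta>-\tfrac12\ \text{ or }\ \sum_kh_k=0.
\end{equation}

When $\delta\leq-1/2$, the kernel $\Psi$ of a nonzero filter is not square integrable, so one cannot obtain this Gaussian sequence by replacing $L$ with a Brownian motion. The link between $f_\delta$ and the kernel is instead the following.

\begin{pro}\label{pro:norm}
For every filter $\psi$,
$$c\,\sigma(\psi)^2\leq\sum_kw_k^2+\sum_k\Psi(k)^2\leq C\sigma(\psi)^2.$$
\end{pro}

Appendix~\ref{app:norm} contains the proof.

\section{Admissible shifts of the LFSM}\label{sec:shifts}

We begin with a decomposition of the linear statistics of $Y$. It provides the tests needed for the Cameron--Martin theorem.

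\subsection{Discrete-time separation of the Noah and Joseph effects}

Let $m\geq2$ be the smallest integer such that $m>H+1/\alpha$, and let $W=\nabla^{m-1}Y=\nabla^mX$. Differences of this order are weakly dependent, a fact already used for estimation~\cite{MOP}. They hardly react to a slowly varying shift of $Y$. Theorem~\ref{thm:decompo} shows that they nevertheless contain all the heavy tails.

\begin{thm}\label{thm:decompo}
There exist an integer $N$ and a constant $C$, depending only on $(\alpha,H)$, with the following property. For every filter $\psi$, there are odd functions $\Theta_k:\R^{2N+1}\to\R$, with Lipschitz constants $\ell_k$, such that
\begin{equation}\label{eq:decompo}
\langle\psi,Y\rangle=\sum_{k\in\Z}\Theta_k(W_{k-N},\dots,W_{k+N})+R_\psi,
\end{equation}
where the series converges in probability and
$$\sum_k\ell_k^2\leq C\sigma(\psi)^2,\qquad\E R_\psi=0,\qquad\E R_\psi^2\leq C\sigma(\psi)^2.$$
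\end{thm}

We prove Theorem~\ref{thm:decompo} in Appendix~\ref{app:decompo}.

The idea is that a window of fixed length suffices to decode the local effect of any given number of jumps, with a Lipschitz constant independent of their positions. The jumps may be arbitrarily close to each other or to a sampling time, or arbitrarily old. The decoding error can then be large only when many jumps are large together, which is rare enough to give a finite variance. We borrow from compressed sensing the principle of a decoder which is exact on sparse signals and is extended as a Lipschitz map~\cite{CDD,CDPW}. The errors are summed with the difference calculus on the Poisson space, which was applied to stable moving averages in~\cite{BPT}.

\subsection{From the decomposition to the Cameron--Martin theorem}

Let $P_h$ be the law of $Y+h$ on $\R^\Z$. The shift $h$ is admissible if $P_h$ and $P_0$ are equivalent. We use the total variation distance $\dTV\in[0,1]$ and the Hellinger distance, defined by $\dHe(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $\dTV\leq\dHe$.

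\begin{thm}\label{thm:CM}
Let $h\in\R^\Z$. The laws $P_h$ and $P_0$ are equivalent if $\cN(h)<\infty$ and mutually singular if $\cN(h)=\infty$. Moreover, with constants depending only on $(\alpha,H)$,
$$c\min(1,\cN(h))\leq\dHe(P_h,P_0)\leq C\min(1,\cN(h)).$$
\end{thm}

The proof is given in Appendix~\ref{app:CM}.

No regularity or decay is required of $h$. Up to constants, detecting a given signal in the sampled LFSM is thus exactly as hard as detecting it in a Gaussian noise of spectral density $f_\delta$. The spectral density of the increments of an fBm of Hurst exponent $H'$ is comparable to $|\lambda|^{1-2H'}$. For $\delta>-1/2$, the LFSM therefore has the admissible shifts of the fBm of exponent
$$H'=H-\frac1\alpha+\frac12.$$
The next section describes what happens when $H'\leq0$.

\section{The fourth regime}\label{sec:regime}

We characterize the regime first by interpolation, then by forecasting. We finally measure the accuracy which a finite sample allows.

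\subsection{Exact recovery of missing increments}

\begin{thm}\label{thm:gap}
Let $B\subset\Z$ be finite and nonempty, and let $\Sigma=\sum_{k\in B}Y_k$.
\begin{enumerate}
\item[(i)] If $H>1/\alpha-1/2$, the conditional law of $(Y_k)_{k\in B}$ given $(Y_k)_{k\notin B}$ is almost surely equivalent to the Lebesgue measure on $\R^B$.
\item[(ii)] If $H\leq1/\alpha-1/2$, then $\Sigma$ is almost surely equal to a Borel function of $(Y_k)_{k\notin B}$. The conditional law of $(Y_k)_{k\in B}$ is almost surely equivalent to the Lebesgue measure on the hyperplane $\{y\in\R^B:\sum_ky_k=\Sigma\}$, which is a point mass when $B$ is a singleton.
\end{enumerate}
In particular, $Y_0$ is a function of the other increments if and only if $H\leq1/\alpha-1/2$.
\end{thm}

The proof can be found in Appendix~\ref{app:gap}.

In the vocabulary of~\cite{GP}, case (ii) states both number rigidity and tolerance. It occurs for every $\alpha<2$ when $H$ is small enough, and for every $H$ when $\alpha\leq2/3$. The next proposition shows that linear interpolation misses it entirely.

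\begin{pro}\label{pro:linear}
There is $c>0$ such that $\Vert Y_0-\sum_{k\neq0}a_kY_k\Vert_\alpha\geq c$ for every filter $a$.
\end{pro}

We prove it in Appendix~\ref{app:linear}.

\subsection{Memory of the forecast}

Let $Y_-=(Y_k)_{k\leq0}$ and let $\Pi(y)$ be a regular conditional law of the whole future $(Y_k)_{k\geq1}$ given $Y_-=y$. Suppose that the increment of age $n\geq0$ is recorded with an error $x$. We measure the effect on the forecast by
$$\Delta_n(x)=\dTV\left(\Pi(Y_-),\Pi(Y_-+xe_{-n})\right).$$
By Theorem~\ref{thm:CM} and equation~\eqref{eq:finite}, the shift $x(e_{-n}-e_1)$ is admissible. Hence $Y_-+xe_{-n}$ and $Y_-$ have equivalent laws. The error cannot be detected with certainty from the past alone, and $\Delta_n(x)$ does not depend, almost surely, on the version of $\Pi$.

\begin{thm}\label{thm:forecast}
Let $x\neq0$.
\begin{enumerate}
\item[(i)] If $H>1/\alpha-1/2$, then $\Delta_n(x)\to0$ in probability as $n\to\infty$.
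\item[(ii)] If $H\leq1/\alpha-1/2$, then $\Delta_n(x)=1$ almost surely, for every $n\geq0$.
\end{enumerate}
\end{thm}

Appendix~\ref{app:forecast} gives the proof, whose first part is the merging argument of Blackwell and Dubins~\cite{BD}.

This gives a precise meaning to the unforgettable increments of~\cite{GSV}, with one difference: in the present sense, every increment is unforgettable, whatever its size. The statement concerns the law of the infinite future. We do not claim that its frontier is the one at which the hit ratio of the codifference forecast falls below $50\%$.

\subsection{Quality of the recovery}

For $\delta\leq-1/2$ and $n\geq2$, we define
$$\beta=\min\left(\frac1\alpha-H,1\right)-\frac12,\qquad
\varepsilon_n=\left\{\begin{array}{ll}n^{-\beta}&\text{if }\beta>0,\\(\ln n)^{-1/2}&\text{if }\beta=0.\end{array}\right.$$
An interpolator of order $n$ is a Borel function of $(Y_k)_{0<|k|\leq n}$.

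\begin{thm}\label{thm:rate}
Assume $H\leq1/\alpha-1/2$.
\begin{enumerate}
\item[(i)] If $\beta>0$, then, for every $\eta\in(0,1)$, there are interpolators $\widehat Y^{(n)}$ of order $n$ such that $\widehat Y^{(n)}-Y_0=O_\Prob(n^\eta\varepsilon_n)$. If $\beta=0$, there are interpolators such that $\widehat Y^{(n)}-Y_0=O_\Prob(\varepsilon_n)$.
\item[(ii)] Every interpolator of order $n\geq2$ satisfies $\Prob(|\widehat Y^{(n)}-Y_0|\leq x\varepsilon_n)\leq Cx$ for all $x>0$.
\end{enumerate}
\end{thm}

This theorem is proved together with Theorem~\ref{thm:gap}, in Appendix~\ref{app:gap}.

The optimal exponent grows with the antipersistence until $\delta=-1$ and then stays equal to $1/2$. This saturation is an effect of the sampling. It comes from the term $\sum_kw_k^2$ in Proposition~\ref{pro:norm}, which accounts for the jumps occurring just before the sampling times and acts as a white noise added to $X$.

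\section{Conclusion}\label{sec:conclusion}

Although the sampled LFSM has no covariance, the spectral density $f_\delta$ determines its admissible shifts and decides whether a missing increment can be recovered. The antipersistent range $H<1/\alpha$ accordingly splits in two along the line $H=1/\alpha-1/2$, the line belonging to the new regime. This frontier is not far from the parameters of rough volatility. It is $H\approx0.06$ for $\alpha=1.8$ and $H\approx0.11$ for $\alpha=1.65$, two values of $\alpha$ within the range estimated in~\cite{GSV}, while Hurst exponents near $0.1$ are commonly reported~\cite{GJR}. We have not tested on which side real series lie.

Several questions remain. We do not know the exact factor, of subpolynomial size, which is missing in Theorem~\ref{thm:rate} when $\beta>0$. The functions $\Theta_k$ come from a Lipschitz extension, and a practical algorithm would require a more convenient choice. Last, our proofs do not cover skewed noises or noncausal kernels.

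\appendix

\section{Proof of Proposition~\ref{pro:norm}}\label{app:norm}

\begin{proof}
We have $\Psi(k)=\sum_{j\geq1}g(j)\psi_{k+j}$, and $(g(j))_{j\geq1}$ is square summable because $\delta<1/2$. Its generating function is $(1-z)\mathrm{Li}_{-\delta}(z)$, where the polylogarithm $\mathrm{Li}_{-\delta}(z)=\sum_{j\geq1}j^\delta z^j$ extends analytically to $\mathbb C\setminus[1,\infty)$. Parseval's identity gives
$$\sum_kw_k^2+\sum_k\Psi(k)^2=\frac1{2\pi}\int_{-\pi}^\pi|\widehat\psi(\lambda)|^2\,|1-e^{i\lambda}|^2\left(1+|\mathrm{Li}_{-\delta}(e^{i\lambda})|^2\right)d\lambda.$$
As $\lambda\to0$, the modulus $|\mathrm{Li}_{-\delta}(e^{i\lambda})|$ is equivalent to $\Gamma(1+\delta)|\lambda|^{-1-\delta}$ if $\delta>-1$~\cite[Section 25.12]{NIST}, is equivalent to $\ln(1/|\lambda|)$ if $\delta=-1$, and is bounded if $\delta<-1$. The weight of $|\widehat\psi|^2$ is continuous and positive away from 0. It therefore lies between $cf_\delta$ and $Cf_\delta$.
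\end{proof}

\section{Proof of Theorem~\ref{thm:decompo}}\label{app:decompo}

We have $W_k=\int\kappa(k-s)\,dL(s)$, where
$$\kappa(t)=\sum_{l=0}^m(-1)^l\binom ml(t-l)_+^\delta.$$
This function vanishes for $t\leq0$ and is $O(t^{\delta-m})$ as $t\to\infty$. The choice of $m$ means that $\alpha(m-\delta)>2$.

We fix $q=\lceil4/\alpha\rceil$ and $r=2q+2$. We also fix a smooth function $\chi\geq0$, supported in $[-2/3,2/3]$, such that $\sum_k\chi(s-k)=1$. Thus $\chi=1$ on $[-1/3,1/3]$. We call local function a function given in the form
$$\varphi(s)=\chi(s)\left(b\,(-s)_+^\delta+S(s)\right),\qquad b\in\R,\quad S\in C^r([-1,2/3]),$$
and we set $[\varphi]=|b|+\Vert S\Vert_{C^r}$.

\begin{lem}\label{lem:interp}
There exist $N$ and $C$ such that, for every local function $\varphi$ and every set $Z\subset\R$ of at most $r$ points, one can find coefficients $a_k$ satisfying
$$\sum_{|k|\leq N}|a_k|\leq C[\varphi]\qquad\text{and}\qquad\varphi(s)=\sum_{|k|\leq N}a_k\kappa(k-s)\quad\text{for all }s\in Z.$$
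\end{lem}

\begin{proof}
\emph{Step 1: a Chebyshev system.} For $0\leq i\leq r-1$ and $z\in(0,1]$, let
\begin{equation}\label{eq:ui}
u_i(z)=z^{\delta-m}\kappa(m+i+1/z)=z^{-m}\sum_{l=0}^m(-1)^l\binom ml\left(1+(m+i-l)z\right)^\delta.
\end{equation}
A difference of order $m$ annihilates polynomials of degree less than $m$, so $u_i$ extends analytically at $z=0$. We claim that a nontrivial combination $u=\sum_ic_iu_i$ has at most $r-1$ zeros in $[0,1]$, counted with multiplicity.

For $y>0$, the product $\Gamma(-\delta)y^\delta$ equals $\int_0^\infty e^{-xy}x^{-\delta-1}dx$ if $\delta<0$, and $\int_0^\infty(e^{-xy}-1)x^{-\delta-1}dx$ if $0<\delta<1$. With $Q(y)=\sum_ic_iy^i$, we obtain in both cases
$$u(z)=\frac{(-1)^m}{\Gamma(-\delta)}\,z^{\delta-m}\int_0^\infty e^{-x/z}\,Q(e^{-x})(1-e^{-x})^mx^{-\delta-1}dx.$$
Let $j\geq0$ be the multiplicity of 1 as a root of $Q$. The substitution $x=zy$ and dominated convergence show that $u(z)/z^j$ has a finite nonzero limit as $z\downarrow0$. So $u$ vanishes at 0 to the order $j$ exactly. Moreover, $Q(e^{-x})$ changes sign at most $r-1-j$ times on $(0,\infty)$. By Laguerre's rule of signs, the number of real zeros of a Laplace transform, counted with multiplicity, is at most the number of sign changes of the transformed function~\cite[Part V, Problem 80]{PSz}. So $u$ has at most $r-1-j$ zeros in $(0,1]$, and the claim follows.

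Consequently, the matrix of divided differences $(u_i[z_1,\dots,z_l])_{0\leq i<r,\,1\leq l\leq r}$ is invertible for every $(z_1,\dots,z_r)\in[0,1]^r$, repeated nodes being allowed. It is continuous in the nodes, so its inverse is bounded on this compact set. The divided differences of a function are bounded by its derivatives. Hence any $F\in C^r([0,1])$ can be interpolated at any $r$ points or fewer by a combination $\sum_ic_iu_i$ such that $\sum_i|c_i|\leq C\Vert F\Vert_{C^r}$.

\emph{Step 2: removal of the singularity.} Among $r+1$ disjoint intervals, one avoids $Z$. So there are integers $J,K\in[1,N_0]$, with $N_0$ depending only on $m$ and $r$, such that $Z$ meets neither $[-J-m-1,-J]$ nor $[K,K+m+r]$. There are finitely many possible pairs $(J,K)$, so the constants below are uniform in $Z$.

The polynomial $(1-y)^m\sum_{j=0}^J\binom{j+m-1}{m-1}y^j$ has the form $1+\sum_{i=J+1}^{J+m}\gamma_iy^i$. Therefore
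$$G(s):=\sum_{j=0}^J\binom{j+m-1}{m-1}\kappa(-j-s)=(-s)_+^\delta+\sum_{i=J+1}^{J+m}\gamma_i(-i-s)_+^\delta.$$
The function $\varphi-bG$ is of class $C^r$ outside $[-J-m,-J-1]$ and vanishes on $[1,\infty)$. We multiply it by a smooth cutoff, depending only on $J$, which equals 0 near $[-J-m,-J-1]$ and 1 outside $[-J-m-1,-J]$. The product $\widetilde\varphi$ is of class $C^r$ on $\R$. It coincides with $\varphi-bG$ on $Z$ and with $-bG$ on $(-\infty,-J-m-1)$.

\emph{Step 3: interpolation.} For $s\leq K$, we set $z=1/(K+1-s)\in(0,1]$ and $F(z)=z^{\delta-m}\widetilde\varphi(s)$. Near $z=0$, we have $F(z)=-bz^{\delta-m}G(K+1-1/z)$, which extends analytically at 0 by the same computation as in equation~\eqref{eq:ui}. Thus $\Vert F\Vert_{C^r([0,1])}\leq C[\varphi]$. Step 1 provides coefficients such that $\sum_i|c_i|\leq C[\varphi]$ and
$$\widetilde\varphi(s)=\sum_{i=0}^{r-1}c_i\,\kappa(K+1+m+i-s)$$
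for $s\in Z\cap(-\infty,K]$. The other points of $Z$ exceed $K+m+r$, and both sides vanish there. Adding $bG$ proves the lemma, with $N=N_0+m+r$.
\end{proof}

The jumps $(s,x)$ of $L$ form a Poisson process of intensity $ds\,\nu(dx)$, where $\nu(dx)=c_\alpha|x|^{-1-\alpha}dx$. For a functional $F$ of this process, $\cD_{s,x}F$ denotes the change in $F$ when the point $(s,x)$ is added. In particular, $\cD_{s,x}\int\phi\,dL=x\phi(s)$. We write $\mathbf W_k=(W_{k-N},\dots,W_{k+N})$ and
$$\mathbf k(s)=(\kappa(j-s))_{|j|\leq N},\qquad\rho(s)=\mathbf 1_{[-1,1]}(s)\left(1+(-s)_+^\delta\right)+\sum_{|j|\leq N}|\kappa(j-s)|.$$
Since $\alpha\delta>-1$ and $\alpha(m-\delta)>2$, we have
\begin{equation}\label{eq:rho}
\sum_{i\in\Z}\rho_i<\infty,\qquad\text{where }\rho_i=\left(\int_i^{i+1}\rho(s)^\alpha ds\right)^{1/2}.
\end{equation}
In particular, $\rho^\alpha$ is integrable.

\begin{lem}\label{lem:local}
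For every local function $\varphi$, there is an odd $C[\varphi]$-Lipschitz function $\Theta$ on $\R^{2N+1}$ such that $R=\int\varphi\,dL-\Theta(\mathbf W_0)$ is square integrable, is centred, and satisfies
$$\left(\E(\cD_{s,x}R)^2\right)^{1/2}\leq C[\varphi]\min(1,|x|\rho(s)).$$
\end{lem}

\begin{proof}
By homogeneity, we may assume $[\varphi]=1$, taking $\Theta=0$ when $[\varphi]=0$. Let $\mu$ and $\mu'$ be signed measures, each supported by at most $q+1$ points. Lemma~\ref{lem:interp}, applied to the union of their supports, gives
$$\left|\int\varphi\,d\mu-\int\varphi\,d\mu'\right|\leq C\left|\int\mathbf k\,d\mu-\int\mathbf k\,d\mu'\right|.$$
So the map $\int\mathbf k\,d\mu\mapsto\int\varphi\,d\mu$ is well defined, odd, and $C$-Lipschitz on a symmetric subset of $\R^{2N+1}$. It has a $C$-Lipschitz extension to the whole space~\cite{McS}. We take for $\Theta$ the odd part of this extension, which is still an extension.

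Let $v=(\varphi,\mathbf k)$, $V=\int v\,dL$, and $\Phi(y,\mathbf y)=y-\Theta(\mathbf y)$. Then $R=\Phi(V)$ and $|v|\leq\rho$. The function $\Phi$ is odd, is $C$-Lipschitz, and vanishes at every sum of at most $q+1$ vectors of the form $xv(s)$.

For $t\geq1$, we call a jump $(s',x')$ large if $|x'v(s')|>t$. The number of large jumps is Poisson, with mean at most $Ct^{-\alpha}$. It exceeds $q$ with probability at most $Ct^{-\alpha(q+1)}$. Let $V^t$ be what remains of $V$ when the large jumps are removed. By the symmetry of $\nu$, each coordinate satisfies
$$\ln\E e^{\pm V_i^t/t}=\iint_{|x'v(s')|\leq t}\left(\cosh\frac{x'v_i(s')}t-1\right)\nu(dx')\,ds'\leq Ct^{-\alpha}\leq C.$$
If there are at most $q$ large jumps, then $|\Phi(V+xv(s))|\leq C|V^t|$, whatever $(s,x)$. It follows that
$$\Prob\left(|\Phi(V+xv(s))|>t^2\right)\leq Ct^{-\alpha(q+1)}+Ce^{-ct}.$$
Since $\alpha(q+1)>4$, we get $\E\Phi(V+xv(s))^2\leq C$, uniformly in $(s,x)$, including $x=0$.

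Thus $R$ is square integrable, and it is centred because $V$ is symmetric. Finally, $\cD_{s,x}R=\Phi(V+xv(s))-\Phi(V)$ is bounded by $C$ in $L^2$ and by $C|x|\rho(s)$ pointwise.
\end{proof}

\begin{lem}\label{lem:sum}
Let $(F_k)$ be finitely many square-integrable functionals of the jumps, indexed by integers, such that $(\E(\cD_{s,x}F_k)^2)^{1/2}\leq a_k\min(1,|x|\rho(s-k))$. Then $\Var(\sum_kF_k)\leq C\sum_ka_k^2$.
\end{lem}

\begin{proof}
The Poincar\'e inequality on the Poisson space states that $\Var F\leq\iint\E(\cD_{s,x}F)^2\nu(dx)\,ds$ for square-integrable $F$~\cite[Theorem 18.7]{LP}. We also have $\int\min(1,|x|y)^2\nu(dx)=Cy^\alpha$ for $y\geq0$. Minkowski's inequality on each strip $\{i\leq s<i+1\}$ then gives
$$\Var\Big(\sum_kF_k\Big)\leq C\sum_i\Big(\sum_ka_k\rho_{i-k}\Big)^2.$$
We conclude with Young's inequality and equation~\eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decompo}]
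For $s\in[-1,2/3]$, equation~\eqref{eq:Psi} reads
\begin{equation}\label{eq:cell}
\Psi(k+s)=w_k(-s)_+^\delta+S_k(s),\qquad S_k(s)=\sum_{j\geq1}w_{k+j}(j-s)^\delta.
\end{equation}
We have $S_k(0)=\Psi(k)$ and $S_k(-1)=\Psi(k-1)-w_k$. The derivatives of $S_k$ of orders 2 to $r$ are bounded by $C\tau_k$, where
$$\tau_k=\sum_{j\geq1}j^{\delta-2}|w_{k+j}|,\qquad|\tau|_2\leq C|w|_2.$$
The two values and the second derivative control $S_k$ and $S_k'$. So the local functions $\varphi_k(s)=\chi(s)\Psi(k+s)$ satisfy
$$[\varphi_k]\leq C\left(|w_k|+|\Psi(k)|+|\Psi(k-1)|+\tau_k\right),$$
and Proposition~\ref{pro:norm} gives $\sum_k[\varphi_k]^2\leq C\sigma(\psi)^2$.

Let $\Theta_k$ be the function associated with $\varphi_k$ by Lemma~\ref{lem:local}. Then $\sum_k\ell_k^2\leq C\sigma(\psi)^2$, and $\Theta_k=0$ for $k$ to the right of the support of $\psi$. Let
$$R_k=\int\varphi_k(s-k)\,dL(s)-\Theta_k(\mathbf W_k).$$
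By stationarity and Lemmas~\ref{lem:local} and~\ref{lem:sum}, $\E(\sum_{k\in I}R_k)^2\leq C\sum_{k\in I}[\varphi_k]^2$ for every finite set $I$. Hence $R_\psi=\sum_kR_k$ converges in $L^2$, is centred, and has a variance at most $C\sigma(\psi)^2$. Since the translates of $\chi$ sum to 1,
\begin{equation}\label{eq:trunc}
\langle\psi,Y\rangle-\sum_{k\geq-n}\Theta_k(\mathbf W_k)=\sum_{k\geq-n}R_k+U_n,\qquad\Vert U_n\Vert_\alpha^\alpha\leq\int_{-\infty}^{-n}|\Psi|^\alpha,
\end{equation}
where $U_n=\int\Psi(s)\sum_{k<-n}\chi(s-k)\,dL(s)$. As $U_n\to0$ in probability, equation~\eqref{eq:decompo} follows.
\end{proof}

We record a consequence for later use. For $y\in\R^\Z$, let
$$T_{\psi,n}(y)=\langle\psi,y\rangle-\sum_{k\geq-n}\Theta_k\left((\nabla^{m-1}y)_{k-N},\dots,(\nabla^{m-1}y)_{k+N}\right).$$
By the Cauchy--Schwarz inequality, for all $y,h\in\R^\Z$,
\begin{equation}\label{eq:equiv}
\left|T_{\psi,n}(y+h)-T_{\psi,n}(y)-\langle\psi,h\rangle\right|\leq C\sigma(\psi)\,|\nabla^{m-1}h|_2.
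\end{equation}

\section{Proof of Theorem~\ref{thm:CM}}\label{app:CM}

\subsection{Singularity and lower bound}

\begin{proof}
Suppose that the means of a statistic $F$ under $P_0$ and $P_h$ differ by $d>0$ and that both variances are at most $v$. Let $a$ be the midpoint of the two means. Chebyshev's inequality for the test with threshold $a$, and the Cauchy--Schwarz inequality for $\int(F-a)(dP_h-dP_0)$, give respectively
$$\dTV(P_h,P_0)\geq1-8v/d^2,\qquad d^2\leq(4v+d^2)\,\dHe(P_h,P_0)^2.$$
Let $\Lambda$ be the supremum of $d/\sqrt v$ over all statistics. The laws are singular if $\Lambda=\infty$, and in any case $\dHe(P_h,P_0)\geq c\min(1,\Lambda)$. We set $u=\nabla^{m-1}h$ and use two statistics.

First, let $a_k=\sgn(u_k)\min(1,|u_k|)$ and $F(y)=\sum_{|k|\leq n}a_k\arctan((\nabla^{m-1}y)_k)$. The function $x\mapsto\E\arctan(W_0+x)$ is odd, with a continuous positive derivative. The two means of $F$ thus differ by at least $c\sum_{|k|\leq n}a_k^2$. For every constant $y$, we have $|\cD_{s,x}\arctan(W_k+y)|\leq\pi\min(1,|x|\rho(s-k))$. By Lemma~\ref{lem:sum}, both variances are at most $C\sum_{|k|\leq n}a_k^2$. Letting $n\to\infty$, we get
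\begin{equation}\label{eq:testA}
\Lambda^2\geq c\sum_k\min(1,u_k^2).
\end{equation}
If $u\notin\ell^2$, then $\Lambda=\infty$, and both the singularity and the lower bound hold.

Now assume $u\in\ell^2$, and let $\sigma(\psi)=1$. We choose a subsequence along which $T_{\psi,n}(Y)\to R_\psi$ almost surely, and we take for $F$ the upper limit of $T_{\psi,n}$ along it. By equation~\eqref{eq:equiv}, almost surely,
$$F(Y)=R_\psi,\qquad|F(Y+h)-R_\psi-\langle\psi,h\rangle|\leq C|u|_2.$$
Using Theorem~\ref{thm:decompo} and taking the supremum over $\psi$, we obtain, for some constant $C_1$,
\begin{equation}\label{eq:testB}
\Lambda\geq\frac{\cN(h)-C_1|u|_2}{C_1(1+|u|_2)}.
\end{equation}
So $\cN(h)=\infty$ implies the singularity. Finally, $\Lambda\geq c\min(1,\cN(h))$ follows from equation~\eqref{eq:testA} if $|u|_2\geq\min(1,\cN(h)/(2C_1))$, and from equation~\eqref{eq:testB} otherwise.
\end{proof}

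\subsection{Equivalence and upper bound}\label{app:CMupper}

\begin{proof}
We assume $\cN(h)<\infty$.

\emph{Step 1: a deterministic inequality.} Let $s_0\in(0,1)$, and let $I_1$, $I_2$, $I_3$ be disjoint compact intervals of positive length in $(-s_0,0)$. For a filter $\psi$, we set
$$\Psi_k^*=\max_{1\leq i\leq3}\ \min_{s\in I_i}|\Psi(k+s)|,$$
and we let $s_i\in I_i$ attain the minima. The divided difference of $\Psi(k+\cdot)$ at $s_1,s_2,s_3$ is at most $C\Psi_k^*$ in absolute value. By equation~\eqref{eq:cell} and the mean value theorem, it equals
$$\frac{\delta(\delta-1)}2\Big(w_k(-s)^{\delta-2}+\sum_{j\geq1}w_{k+j}(j-s)^{\delta-2}\Big)$$
for some $s\in(-s_0,0)$. Since $\delta(\delta-1)\neq0$, we deduce
\begin{equation}\label{eq:wk}
|w_k|\leq C\Psi_k^*+s_0^{2-\delta}\tau_k,
\end{equation}
where $C$ depends on the intervals. Next, we bound $S_k(0)$ with $S_k(s_1)$, $S_k(s_2)$, and $\sup|S_k''|$. This gives
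$$|\Psi(k)|\leq C\left(\Psi_k^*+|w_k|+\tau_k\right).$$
We fix $s_0$ such that $s_0^{2-\delta}\sum_{j\geq1}j^{\delta-2}\leq1/2$. The sequence $w$ is bounded, so we can iterate equation~\eqref{eq:wk}. We obtain a summable sequence $b_j\geq0$, independent of $\psi$, such that
\begin{equation}\label{eq:conv}
|w_k|+|\Psi(k)|\leq\sum_{j\geq0}b_j\Psi^*_{k+j}.
\end{equation}

By Proposition~\ref{pro:norm}, $\langle\psi,h\rangle$ is a linear form of $(w,(\Psi(k))_k)\in\ell^2\oplus\ell^2$, with norm at most $C\cN(h)$. So there are sequences $\phi$ and $\phi'$, with $|\phi|_2+|\phi'|_2\leq C\cN(h)$, such that $\langle\psi,h\rangle=\sum_k(\phi_kw_k+\phi'_k\Psi(k))$ for every filter. Let $v=b*(|\phi|+|\phi'|)$. Equation~\eqref{eq:conv} gives, for every filter,
\begin{equation}\label{eq:hbound}
|\langle\psi,h\rangle|\leq\sum_kv_k\Psi_k^*,\qquad|v|_2\leq C\cN(h).
\end{equation}

\emph{Step 2: Gaussian mixture.} We use the classical conditionally Gaussian representation of $S\alpha S$ laws~\cite{SamTaq}. Let $A$ be the positive $(\alpha/2)$-stable random measure on $\R$ such that $\E\exp(-\int F\,dA)=\exp(-\int F^{\alpha/2}ds)$ for $F\geq0$. Almost surely, $g(k-\cdot)\in L^2(A)$ for all $k$. Let $G_A$ be the centred Gaussian law on $\R^\Z$ under which $\langle\psi,y\rangle$ has the variance $2\int\Psi^2dA$. Comparing characteristic functions, we see that $P_0=\E G_A$.

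Let $\xi_k=\sum_{i=1}^31/A(k+I_i)$. Its mean does not depend on $k$ and is finite, because $\E[1/A(I)]=\int_0^\infty\exp(-|I|t^{\alpha/2})\,dt$. By the definition of $\Psi_k^*$, we have $(\Psi_k^*)^2\leq\xi_k\int_{(k-1,k)}\Psi^2dA$. Equation~\eqref{eq:hbound} and the Cauchy--Schwarz inequality give, simultaneously for all filters,
$$\langle\psi,h\rangle^2\leq\Xi\int\Psi^2dA,\qquad\Xi=\sum_kv_k^2\xi_k,\qquad\E\Xi\leq C\cN(h)^2.$$
So $h$ belongs almost surely to the Cameron--Martin space of $G_A$, with a squared norm at most $\Xi/2$. By the Gaussian Cameron--Martin theorem~\cite[Section 2.4]{Bog}, the translate of $G_A$ by $h$ is equivalent to $G_A$, with a relative entropy at most $\Xi/4$. The mixtures $P_h$ and $P_0$ then have the same null sets. The relative entropy is jointly convex and dominates $\dHe^2$, so $\dHe(P_h,P_0)^2\leq\E\Xi/4\leq C\cN(h)^2$. Since $\dHe\leq\sqrt2$ in all cases, the upper bound follows.
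\end{proof}

\section{Proof of Theorems~\ref{thm:gap} and~\ref{thm:rate}}\label{app:gap}

\begin{proof}
In Steps 1 to 3, we assume $\delta\leq-1/2$.

\emph{Step 1: filters equal to 1 on $B$ with small $\sigma$.} Let $p\geq1$ be an integer. Let $\theta$ be a smooth function supported in $[-2,2]$ such that $\theta(x)=x^p/p!$ on $[-1,1]$. For an integer $M\geq p+1$, we define the filter
$$\psi^M=M^p\,\nabla^p\left(\theta(k/M)\right)_{k\in\Z}.$$
It equals 1 on $[-M+p,M]$ and vanishes outside $[-3M,3M]$. Since $|\psi_k^M|\leq C$ and $|\nabla^2\psi_k^M|\leq CM^{-2}$, we have
\begin{equation}\label{eq:fourier}
|\widehat{\psi^M}(\lambda)|\leq CM(1+M|\lambda|)^{-2}.
\end{equation}
We sum by parts $p$ times in equation~\eqref{eq:Psi} and use $|g^{(p)}(t)|\leq Ct^{\delta-1-p}$ for $t\geq2$. This shows that the kernel of $\psi^M$ satisfies
\begin{equation}\label{eq:tail}
|\Psi(s)|\leq CM^{p+1}|s|^{\delta-1-p}\qquad\text{for }s\leq-8M.
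\end{equation}

If $\beta>0$, we take $\psi=\psi^M$, with $M=\lfloor n^{1-\eta}\rfloor$ and $\eta(p+1)\geq2$. We have $f_\delta(\lambda)\leq C|\lambda|^{2\beta+1}\ln^2(2\pi/|\lambda|)$ and $\beta\leq1/2$. For large $n$, equation~\eqref{eq:fourier} therefore gives
$$\sigma(\psi)\leq CM^{-\beta}\ln M\leq Cn^{\eta-\beta}.$$

If $\beta=0$, we take $p=3$, $J=\lfloor\frac14\log_2n\rfloor$, and $\psi=J^{-1}\sum_{j=J+1}^{2J}\psi^{2^j}$. All the scales $2^j$ are at most $\sqrt n$. Summing equation~\eqref{eq:fourier} over these scales, we get $|\widehat\psi(\lambda)|\leq CJ^{-1}\min(4^J,1/|\lambda|)$. Since $f_\delta(\lambda)=|\lambda|$, it follows that
$$\sigma(\psi)^2\leq C/J\leq C/\ln n.$$

In both cases, for large $n$, the filter $\psi$ equals 1 on $B$. Moreover, equation~\eqref{eq:tail} shows that the variable $U_n$ of equation~\eqref{eq:trunc} satisfies $\Vert U_n\Vert_\alpha\leq Cn^{H-2}\leq C/n$. Hence $T_{\psi,n}(Y)=O_\Prob(\sigma(\psi)+1/n)$.

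\emph{Step 2: the interpolator.} Let $Y^\circ$ be the sequence $Y$ in which the terms indexed by $B$ are replaced by 0. Equation~\eqref{eq:equiv} holds for all $y$ and $h$, so we may apply it to $y=Y^\circ$ and to the random shift $h=Y-Y^\circ$. As $\langle\psi,h\rangle=\Sigma$, we obtain
$$|\Sigma+T_{\psi,n}(Y^\circ)|\leq|T_{\psi,n}(Y)|+C\sigma(\psi)\sum_{k\in B}|Y_k|=O_\Prob(\sigma(\psi)+1/n).$$
So $-T_{\psi,n}(Y^\circ)\to\Sigma$ in probability, and almost surely along a subsequence. This proves that $\Sigma$ is almost surely a Borel function of $(Y_k)_{k\notin B}$.

For large $n$, the statistic $T_{\psi,n}(Y^\circ)$ only involves indices in $[-2n,2n]\setminus B$. Taking $B=\{0\}$ and replacing $n$ by $\lfloor n/2\rfloor$ proves Theorem~\ref{thm:rate}(i).

\emph{Step 3: the lower bound.} Let $h=e_0-e_{n+1}$. Since $f_\delta(\lambda)\geq c|\lambda|^{2\beta+1}$, equation~\eqref{eq:dual} gives
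$$\cN(h)^2\leq C\int_0^\pi\min(1,n^2\lambda^2)\,\lambda^{-2\beta-1}d\lambda\leq C\varepsilon_n^{-2}.$$
Let $\mathcal E=Y_0-\widehat Y^{(n)}$ and $t>0$. Shifting $Y$ by $th$ leaves the interpolator unchanged and turns $\mathcal E$ into $\mathcal E+t$. By Theorem~\ref{thm:CM},
$$\Prob\left(-\tfrac t2<\mathcal E\leq\tfrac t2\right)=\Prob\left(\mathcal E\leq\tfrac t2\right)-\Prob\left(\mathcal E+t\leq\tfrac t2\right)\leq\dHe(P_{th},P_0)\leq\frac{Ct}{\varepsilon_n}.$$
The choice $t=3x\varepsilon_n$ proves Theorem~\ref{thm:rate}(ii).

\emph{Step 4: the conditional laws.} We now allow any $\delta\neq0$. Let $\mathcal V$ be the space of admissible shifts supported in $B$. By Theorem~\ref{thm:CM} and equation~\eqref{eq:finite}, $\mathcal V=\R^B$ if $\delta>-1/2$, and $\mathcal V$ is the subspace of zero sum otherwise. Let $Y'$ be the orthogonal projection of $(Y_k)_{k\in B}$ on $\mathcal V$, and let $Y''=Y-Y'$.

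Let $\gamma$ be the standard Gaussian law on $\mathcal V$. Every shift in $\mathcal V$ is admissible, so $P_0$ is equivalent to $\int P_h\,\gamma(dh)$. Under this mixture, the law of $Y''$ is unchanged, and $Y'$ has an everywhere positive conditional density given $Y''$. Therefore the law of $(Y',Y'')$ under $P_0$ is equivalent to the product of the Lebesgue measure on $\mathcal V$ and the law of $Y''$. The conditional law of $Y'$ given $Y''$ is thus almost surely equivalent to the Lebesgue measure on $\mathcal V$.

If $\delta>-1/2$, knowing $Y''$ amounts to knowing $(Y_k)_{k\notin B}$. If $\delta\leq-1/2$, it amounts to knowing $(Y_k)_{k\notin B}$ and $\Sigma$, and $\Sigma$ is redundant by Step 2. This completes the proof of Theorem~\ref{thm:gap}.
\end{proof}

\section{Proof of Proposition~\ref{pro:linear}}\label{app:linear}

\begin{proof}
We must bound $\int|\Psi|^\alpha$ from below over the filters such that $\psi_0=\sum_{k\geq0}w_k=1$.

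Assume first $\alpha\leq1$. We have $\alpha(2-\delta)=1+\alpha(2-H)>1$. So we can choose $s_0$ in equation~\eqref{eq:wk} such that $s_0^{\alpha(2-\delta)}\sum_{j\geq1}j^{\alpha(\delta-2)}\leq1/2$. We also have $(\Psi_k^*)^\alpha\leq C\int_{k-1}^k|\Psi|^\alpha$. Using the subadditivity of $x\mapsto x^\alpha$ in equation~\eqref{eq:wk} and summing over $k$, we get
$$\sum_k|w_k|^\alpha\leq C\int|\Psi|^\alpha+\frac12\sum_k|w_k|^\alpha.$$
The result follows, since $\sum_k|w_k|^\alpha\geq|\psi_0|^\alpha=1$.

Assume now $\alpha>1$, so that $|\delta|<1$. Let $\omega$ be a smooth function equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$, and let
$$\phi(s)=\frac1{\Gamma(1+\delta)\Gamma(1-\delta)}\int(s-t)_+^{-\delta}\,\omega''(t)\,dt.$$
The convolution of $t_+^\delta$ and $t_+^{-\delta}$ is $\Gamma(1+\delta)\Gamma(1-\delta)\,t_+$. Therefore $\int(t-s)_+^\delta\phi(s)\,ds=\omega(t)$, and $\int\Psi\phi=\sum_kw_k\omega(k)=1$. The function $\phi$ is continuous and vanishes on $(-\infty,-1]$. It is $O(s^{-1-\delta})$ at infinity, because $\int\omega''=0$. As $1+\delta>1-1/\alpha$, it belongs to $L^{\alpha/(\alpha-1)}(\R)$, and H\"older's inequality gives the result.
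\end{proof}

\section{Proof of Theorem~\ref{thm:forecast}}\label{app:forecast}

\begin{proof}
Under $P_{-xe_{-n}}$, the conditional law of the future given the past $y$ is $\Pi(y+xe_{-n})$. As observed before the statement of the theorem, the marginal laws of the past under $P_{-xe_{-n}}$ and $P_0$ are equivalent.

If $\delta>-1/2$, Theorem~\ref{thm:CM} and equation~\eqref{eq:finite} provide an almost surely positive density $D=dP_{-xe_0}/dP_0$. Let $\mathcal F_n$ be generated by the coordinates of index at most $n$, and let $D_n=\E[D\,|\,\mathcal F_n]$ under $P_0$. By stationarity and Bayes' formula, $\Delta_n(x)$ has the same law as
$$\frac1{2D_n}\,\E\big[\,|D-D_n|\ \big|\ \mathcal F_n\big].$$
By martingale convergence, $D_n\to D>0$ almost surely and in $L^1$. The displayed variable thus tends to 0 in probability.

If $\delta\leq-1/2$, the same two results provide a Borel set $E$ such that $P_0(E)=1$ and $P_{-xe_{-n}}(E)=0$. For almost every past $y$, the section of $E$ at $y$ has probability 1 under $\Pi(y)$ and probability 0 under $\Pi(y+xe_{-n})$. Hence $\Delta_n(x)=1$ almost surely.
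\end{proof}

\end{document}
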